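# Approximate Ideal Minimizers of ∗-Quasiconvex Set-Valued Functions with Balanced Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous ∗-quasiconvex set-valued function $F$ with compact convex values, the linearly scalarized Minty variational inequality is solved exactly by the ideal set minimizers. Such points seldom exist. We prove that they always exist up to a factor $O(m\sqrt{\log 2m})$, provided the domain is compact and convex and the values lie in $\mathbb R^m$ and satisfy $-F(x)\subset F(x)+C$. The factor depends neither on the decision space nor on the ordering cone $C$, and no factor below $m$ is possible. For symmetric values and $C=\{0\}$ we obtain the optimal order $O(m)$. Thus an Auerbach–John type bound for concave families of seminorms remains true, up to an absolute constant, for quasiconcave ones. For solid cones it follows that every set $w$-minimizer of such a function gives a point $w$-minimizer up to the factor $O(m\sqrt{\log 2m})$.

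2020 Mathematics Subject Classification: 49J53, 90C29, 49J40, 52A23, 46B07.

Keywords: set-valued optimization, ideal minimizers, increasing-along-rays property, ∗-quasiconvexity, plank coverings.

## 1. Introduction

Crespi, Ginchev and Rocca [5] studied Minty variational inequalities (for short, VI) for a set-valued function $F$, and distinguished between set minimizers and point minimizers. For ∗-quasiconvex $F$, the solutions of their linearly scalarized VI are the set $a$-minimizers, that is, the points whose value dominates every other value. Two difficulties remain. First, such ideal points are exceptional. Second, a set $w$-minimizer need not give any point $w$-minimizer [5, Example 5.1].

Later work has produced further Minty principles [6, 7] and optimality conditions for ideal solutions [8]. In [9] set minimizers are recovered from vector problems with several copies of the image variable. The number of copies depends on the accuracy, or on data such as the dimension of the decision space.

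The present paper asks by how much the two properties can fail. We measure the failure by a multiplicative factor, as is customary for approximate Pareto sets [15]. Under a balance condition on the values, we show that both failures are bounded by a nearly linear function of the number $m$ of criteria.

For convex $F$ such a bound is classical in substance. One maximizes a determinant and averages the corresponding decisions. This is the idea of Auerbach's lemma and of barycentric spanners [1], and it is close to the theorems of John [12] and Kiefer and Wolfowitz [13]. For ∗-quasiconvex $F$, an average of values need not lie in any value, and the argument breaks down. Sion's theorem [16] does not repair it in general, since the normalized weights may fill a sphere.

Our substitute for averaging comes from polarity. It turns ∗-quasiconvexity into the statement that certain convex bodies are covered by planks, a situation studied by Bang [3] and Ball [2]. The main new step is a Gaussian estimate for continuous families of such coverings.

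In Sec. 2 we state the main result. In Sec. 3 we prove its geometric form. Secs. 4 and 5 apply this to $a$-minimizers and $w$-minimizers. Sec. 6 examines the hypotheses.

## 2. Notation and Setting

Throughout, $K$ is a nonempty compact convex subset of a Hausdorff topological vector space. The space $Y=\mathbb R^m$ has Euclidean norm $|\cdot|$, unit ball $B$ and standard basis $e^1,\dots,e^m$. It is ordered by a closed convex cone $C$, with positive polar cone $C'$.

A set-valued function (for short, svf) $F:K\rightsquigarrow Y$ is **always assumed to have nonempty compact convex values and to be continuous in the Hausdorff metric**. Put $\varphi_\xi(x)=\min\langle\xi,F(x)\rangle$. By separation,

$$y\in F(x)+C\iff \langle\xi,y\rangle\ge\varphi_\xi(x)\ \text{ for all }\xi\in C'.\tag{1}$$

The svf $F$ is *∗-quasiconvex* if $\varphi_\xi$ is quasiconvex for every $\xi\in C'$ [14]. A point $x^0\in K$ is a *set $a$-minimizer* if $F(x)\subset F(x^0)+C$ for all $x\in K$. The VI mentioned above is the system

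$$\varphi_\xi'(x,x^0-x)\le 0,\qquad x\in K,\ \xi\in C',\tag{2}$$

where the prime denotes the lower Dini derivative.

**Theorem 2.1.** [5, Corollaries 4.1 and 6.1] *Let $F$ be ∗-quasiconvex. Then $x^0$ solves (2) if and only if it is a set $a$-minimizer. This holds if and only if $F$ increases along the rays starting at $x^0$, that is, $F(x)\subset F(x^0+t(x-x^0))+C$ for all $x\in K$ and $t\in[0,1]$.*

A multiplicative approximation needs a reference point, which we take to be the origin. For $\sigma\ge1$ we call $F$ *$\sigma$-balanced* if

$$-F(x)\subset\sigma F(x)+C\quad\text{for all }x\in K.$$

Then $0\in F(x)+C$ by convexity, so $\varphi_\xi\le0$ for $\xi\in C'$. The condition says that, for each weight $\xi\in C'$, the largest loss in $F(x)$ is at most $\sigma$ times the largest gain $-\varphi_\xi(x)$. It holds with $\sigma=1$ if the values are symmetric, $F(x)=-F(x)$, and also if $F(K)\subset-C$.

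The following is our main result.

**Theorem 2.2.** *There is an absolute constant $c$ with the following property. Let $F:K\rightsquigarrow\mathbb R^m$ be ∗-quasiconvex and $\sigma$-balanced, and put $\lambda=c\,\sigma m\sqrt{\log 2m}$. Then there exists $x^0\in K$ such that*

$$F(x)\subset\lambda F(x^0)+C\quad\text{for all }x\in K.\tag{3}$$

*Moreover, $F$ increases along the rays starting at $x^0$ up to the same factor:*

$$F(x)\subset\lambda F(x^0+t(x-x^0))+C\quad\text{for all }x\in K,\ t\in[0,1].\tag{4}$$

*If $C=\{0\}$ and the values of $F$ are symmetric, one can take $\lambda=cm$.*

The proof is completed in Sec. 4. For comparison, we first record the two cases that the classical argument covers.

**Proposition 2.1.** *Inclusion (3) holds for some $x^0$ with $\lambda=m$ in each of the following cases.*

i) *$F$ is $1$-balanced and $C$-convex, that is, $tF(x)+(1-t)F(x')\subset F(tx+(1-t)x')+C$ for $x,x'\in K$ and $t\in[0,1]$.*

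ii) *$F$ is ∗-quasiconvex and $F(K)\subset-C$.*

*Proof.* Let $l$ be the dimension of the span of $F(K)$. We may assume $l\ge1$. Choose $y^i\in F(x^i)$, $i=1,\dots,l$, spanning a parallelepiped of maximal volume. By Cramer's rule, each $y\in F(K)$ equals $\sum\alpha_iy^i$ with $|\alpha_i|\le1$. Since $0\in F(x)+C$ for all $x$, it suffices to find $x^0$ such that $y/l\in F(x^0)+C$ for every such $y$.

In case i) we have $\alpha_iy^i\in F(x^i)+C$, and we take $x^0=\frac1l\sum x^i$.

In case ii) put $\bar y=\frac1l\sum y^i$, so that $y/l\in\bar y+C$. Sion's theorem gives

$$\min_{x\in K}\max_{\xi\in C'\cap B}\big(\varphi_\xi(x)-\langle\xi,\bar y\rangle\big)=\max_{\xi\in C'\cap B}\min_{x\in K}\big(\varphi_\xi(x)-\langle\xi,\bar y\rangle\big)\le0 .$$

By (1), $\bar y\in F(x^0)+C$ for some $x^0$. (Compare the solvability theorem of [11].) ■

*Example 2.1.* No factor below $m$ is possible. Let $K$ be the standard simplex in $\mathbb R^m$, let $C=\{0\}$ or $C=\mathbb R^m_+$, and put $F(x)=\prod_i[-x_i,x_i]$. The values are symmetric and every $\varphi_\xi$ is linear. Since $-e^i\in F(K)$, inclusion (3) forces $\lambda x^0_i\ge1$ for all $i$. Hence $\lambda\ge m$.

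*Example 2.2.* Averaging fails for ∗-quasiconvex functions, even with symmetric values. Let $K=[0,1]$, $m=2$, $C=\{0\}$ and

$$F(x)=\operatorname{conv}\{\pm(1-x,\,x),\ \pm(1-x^2,\,-x^2)\}.$$

The function $-\varphi_\xi$ is nonincreasing if $|\xi_2|\le|\xi_1|$ and nondecreasing otherwise, so $F$ is ∗-quasiconvex. No value contains $\frac12(F(0)+F(1))=[-\frac12,\frac12]^2$. Indeed, the corners $(\frac12,\pm\frac12)$ would require $x=x^2=\frac12$.

## 3. The Approach Through Polar Bodies

A *convex body* is a compact convex set with nonempty interior. The theorem of this section finds, in a suitable family of convex bodies, one member that is nearly the thinnest in all directions at once.

**Theorem 3.1.** *Let $P:K\rightsquigarrow\mathbb R^m$ be continuous, with values that are convex bodies containing $0$. Suppose that*

$$P(x)\subset P(x')\cup P(x'')\quad\text{whenever }x\in[x',x''].\tag{5}$$

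*Put $p_x(y)=\max\{|\langle\xi,y\rangle|\mid\xi\in P(x)\}$. Then there exists $x^0\in K$ such that*

$$p_{x^0}(y)\le c\,m\sqrt{\log 2m}\;p_x(y)\quad\text{for all }x\in K,\ y\in\mathbb R^m,$$

*where $c$ is an absolute constant. If all the bodies $P(x)$ are symmetric about $0$, the factor $\sqrt{\log 2m}$ can be omitted.*

Let $\Delta_n$ be the standard simplex in $\mathbb R^n$. We write $G$ for a standard Gaussian vector of the appropriate dimension. Besides Brouwer's theorem and the log-concavity of Gaussian measure, we use the following known facts.

**(F1)** (Knaster–Kuratowski–Mazurkiewicz.) Let $A_1,\dots,A_n\subset\Delta_n$ be closed. If each $w\in\Delta_n$ belongs to some $A_i$ with $w_i>0$, then $\bigcap A_i\neq\emptyset$.

**(F2)** (A consequence of the transportation inequality [18].) For a closed set $\Omega$ and any vector $a$,
$$\mathbb E\operatorname{dist}(a+G,\Omega)^2\le2\log\big(1/\operatorname{Prob}(a+G\in\Omega)\big).$$

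**(F3)** (Restricted invertibility [4], in the form of [17].) An orthogonal projection matrix of order $k\ge8$ and rank at least $k/2$ has a principal submatrix of order $\lfloor k/8\rfloor$ with all eigenvalues at least $1/8$.

**(F4)** (John [12].) Let $P\subset\mathbb R^m$ be a convex body. There is a unique ellipsoid of least volume containing $P\cup-P$. It has the form $TB$ with $T$ symmetric positive definite, and $T$ depends continuously on $P$. If $T=I$, there are at most $m^2$ unit vectors $u^i\in P$ and weights $\mu_i>0$ with $\sum\mu_i=1$ such that
$$\sum_i\mu_i\langle u^i,y\rangle u^i=y/m\quad\text{for all }y.\tag{6}$$
If in addition $P=-P$, then $B\subset\sqrt m\,P$.

By a *covered family* we mean a continuous family $(\Omega_w)_{w\in\Delta_n}$ of compact convex sets in $\mathbb R^n$ such that

$$0\in\Omega_w\subset\bigcup_{i:\,w_i>0}\{t\mid |t_i|\le1\}.$$

**Lemma 3.1.** *In every covered family there is a member contained in $[-2n^2,2n^2]^n$.*

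*Proof.* By (F1) it is enough to find, for each $w$, an index $i$ in $S=\{i\mid w_i>0\}$ with $|t_i|\le2n^2$ on $\Omega_w$. Suppose instead that for every $i\in S$ there is $t^i\in\Omega_w$ with $|t^i_i|>2n^2$.

Let $\theta_j$ be independent and uniform on $[0,1]$. The point $t=\frac1n\sum_{j\in S}\theta_jt^j$ lies in $\Omega_w$. Given the $\theta_j$ with $j\ne i$, its coordinate $t_i$ is uniform on an interval of length greater than $2n$. Thus $\operatorname{Prob}(|t_i|\le1)<1/n$ for each $i\in S$. With positive probability $t$ lies in none of the planks, a contradiction. ■

The next lemma is the central step. Its scale does not depend on $n$.

**Lemma 3.2.** *There is an absolute constant $n_0$ such that every covered family with $n\ge n_0$ has a member $\Omega_w$ satisfying*

$$\operatorname{Prob}(a+1000\,G\in\Omega_w)\le n^{-20}\quad\text{for all }a\in\mathbb R^n.$$

*Proof.* Multiply all the sets by $\delta=10^{-3}$, so that the planks become $\{|t_i|\le\delta\}$. Suppose that for each $w$ there is $a$ with $\operatorname{Prob}(a+G\in\Omega_w)>n^{-20}$. This probability is continuous in $w$ and log-concave in $a$. A partition of unity therefore gives a continuous choice $a=a(w)$ for which the inequality holds.

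Put $Z=a(w)+G$ and $R=Z-\pi_w(Z)$, where $\pi_w$ is the metric projection onto $\Omega_w$. The functions $\rho_i(w)=\mathbb E|R_i|$ are continuous, by dominated convergence. By (F2),

$$\sum_{i=1}^n\rho_i(w)^2\le\mathbb E|R|^2\le d^2,\qquad\text{where }d=\sqrt{40\log n}.\tag{7}$$

We claim that, for large $n$, each $w$ has an index $i$ with $w_i>0$ and $\rho_i(w)\ge n^{-1/3}$. Then (F1) gives a point $w$ with $\rho_i(w)\ge n^{-1/3}$ for all $i$. This contradicts (7) for large $n$, and the lemma follows.

To prove the claim, fix $w$ and put $S=\{i\mid w_i>0\}$. Suppose that $\rho_i(w)<n^{-1/3}$ for all $i\in S$. We may assume $n^{-1/3}<\delta$.

For each $\varepsilon\in\{-1,1\}^S$, the convex set $\{t\mid\varepsilon_it_i>\delta\text{ for all }i\in S\}$ does not meet $\Omega_w$. Separation gives a vector $v=v^\varepsilon$, supported in $S$, with

$$\varepsilon_iv_i\ge0,\qquad\sum_i|v_i|=1,\qquad\langle v,t\rangle\le\delta\ \text{ for }t\in\Omega_w .$$

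Hence $\langle v,Z\rangle-\delta\le\langle v,R\rangle$. For each of these vectors $v$ it follows that

$$\mathbb E\big(\langle v,Z\rangle-\delta\big)^+<n^{-1/3}\qquad\text{and}\qquad\langle v,Z\rangle-\delta\le|v|\,|R|.\tag{8}$$

Let $J=\{i\in S\mid|a_i|<4\delta\}$. Define a random sign vector by $\varepsilon_i=\operatorname{sign}G_i$ for $i\in J$ and $\varepsilon_i=\operatorname{sign}a_i$ for $i\in S\setminus J$. Since $\mathbb E|R|\le d$, there is a value $\bar\varepsilon$, taken with positive probability, such that $\mathbb E(|R|\mid\varepsilon=\bar\varepsilon)\le d$.

Fix $v=v^{\bar\varepsilon}$ and put $q=\sum_{i\in J}|v_i|$. Then

$$\langle v,a\rangle\ge4\delta(1-q)-4\delta q\ge-4\delta .$$

On the other hand, the first inequality in (8) and Jensen's inequality give $\langle v,a\rangle<2\delta$. Thus $4\delta(1-2q)<2\delta$, that is, $q>1/4$.

The coordinates $G_i$ with $i\notin J$ are independent of $\varepsilon$, so $\mathbb E(\langle v,G\rangle\mid\varepsilon=\bar\varepsilon)=q\sqrt{2/\pi}$. Taking this conditional expectation in the second inequality of (8), we get

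$$|v|\,d\ \ge\ \tfrac14\sqrt{2/\pi}-5\delta\ >\ \tfrac16 .$$

Finally, without any conditioning, $\langle v,Z\rangle=\langle v,a\rangle+|v|N$ with $N$ standard normal. Therefore

$$\mathbb E\big(\langle v,Z\rangle-\delta\big)^+\ge\mathbb E\big(|v|N-5\delta\big)^+\ge|v|\operatorname{Prob}\Big(N\ge1+\frac{5\delta}{|v|}\Big)\ge\frac{\operatorname{Prob}(N\ge1+30\delta d)}{6d}.$$

Since $(30\delta d)^2/2=0.018\log n$, the last expression is $n^{-0.018+o(1)}$. It depends only on $n$, and for large $n$ it exceeds $n^{-1/3}$. This contradicts (8) and proves the claim. ■

Now let $P$ be as in Theorem 3.1. By induction, (5) gives

$$P\Big(\sum_iw_ix^i\Big)\subset\bigcup_{i:\,w_i>0}P(x^i)\tag{9}$$

for all convex combinations. The set

$$U=\{y\mid p_x(y)\le1\text{ for some }x\in K\}$$

is a compact symmetric neighborhood of $0$. Given $y^1,\dots,y^n\in U$, choose $x^i$ with $p_{x^i}(y^i)\le1$. By (9), the sets

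$$\Omega_w=\Big\{\big(\langle\xi,y^1\rangle,\dots,\langle\xi,y^n\rangle\big)\ \Big|\ \xi\in P\Big(\sum_iw_ix^i\Big)\Big\}\tag{10}$$

form a covered family. For a symmetric positive definite matrix $T$, put $M(T)=\max_{y\in U}|Ty|$. We write $\succeq$ for the usual order on symmetric matrices.

**Lemma 3.3.** *There are absolute constants $m_0\ge3$ and $c_1\ge1$ with the following property. If $m\ge m_0$, then for every symmetric positive definite $T$ there is $x\in K$ satisfying at least one of these conditions.*

A) *For each $y\in U$ there is $\hat y\in\mathbb R^m$ with $|T(y-\hat y)|\le M(T)/20$ and $p_x(\hat y)\le2\sqrt m$.*

B) *$\operatorname{Prob}(\xi\in P(x))\le m^{-3}$ for every Gaussian vector $\xi$, with arbitrary mean, whose covariance is $\succeq(c_1/M(T))^2\,T^2$.*

*Proof.* Write $M=M(T)$ and $k=\lfloor m^{1/6}\rfloor$. Let $V_l$ be the largest $l$-dimensional volume of a parallelepiped spanned by vectors $Ty^1/M,\dots,Ty^l/M$ with $y^i\in U$. Thus $V_1=1$.

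Suppose first that $V_{l+1}<V_l/20$ for some $l<k$, and let $y^1,\dots,y^l$ realize $V_l$. For $y\in U$ define $\hat y=\sum\alpha_iy^i$ so that $T\hat y$ is the orthogonal projection of $Ty$ onto the span of the $Ty^i$. Then

$$|T(y-\hat y)|\le MV_{l+1}/V_l\le M/20 .$$

Replacing $y^i$ by $y$ gives a parallelepiped of volume at least $|\alpha_i|V_l$, so $|\alpha_i|\le1$. Lemma 3.1, applied to (10), gives $x$ with $p_x(y^i)\le2l^2$ for all $i$. Hence $p_x(\hat y)\le2l^3\le2\sqrt m$, and A) holds.

Otherwise $V_k\ge20^{-k}$. Let $y^1,\dots,y^k$ realize $V_k$, and let $\Gamma$ be the Gram matrix of the vectors $Ty^i/M$. Then $\det\Gamma\ge400^{-k}$ and $\operatorname{tr}\Gamma\le k$.

Put $\theta=(400e)^{-2}$. At least $k/2$ eigenvalues of $\Gamma$ are at least $\theta$. If not, bounding each eigenvalue $s\ge\theta$ by $e^s$ would give $\det\Gamma<\theta^{k/2}e^k=400^{-k}$. Thus $\Gamma\succeq\theta\Pi$ for an orthogonal projection $\Pi$ of rank at least $k/2$.

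By (F3), after renumbering, the Gram matrix $\Gamma_n$ of the first $n=\lfloor k/8\rfloor$ vectors satisfies $\Gamma_n\succeq(\theta/8)I$. Choose $m_0$ so that $n\ge n_0$ and $n^{-20}\le m^{-3}$ for all $m\ge m_0$. Apply Lemma 3.2 to the family (10) built from $y^1,\dots,y^n$. This gives $w$, and we put $x=\sum w_ix^i$.

Set $c_1=1000\sqrt{8/\theta}$. If $\xi$ is as in B), the vector $(\langle\xi,y^i\rangle)_{i\le n}$ has covariance $\succeq c_1^2\Gamma_n\succeq10^6I$. It is therefore distributed as $1000\,G$ plus an independent vector. Conditioning on the latter shows that it lies in $\Omega_w$ with probability at most $n^{-20}$. Hence B) holds. ■

*Proof of Theorem 3.1.* We may assume $m\ge m_0$. Otherwise we replace $P(x)$ by $P(x)\times[-1,1]^{m_0-m}$ and enlarge $c$.

*Step 1. Choice of $x^0$.* Let $T(x)$ be the matrix associated with $P(x)$ in (F4). The set $T(K)$ is compact and lies in a space of dimension $m(m+1)/2$. It is covered by the open sets

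$$O_T=\{T'\mid\tfrac12|Ty|<|T'y|<2|Ty|\text{ for all }y\ne0\},\qquad T\in T(K).$$

By Lebesgue's bound on the covering dimension, this cover has a finite open refinement in which each point belongs to at most $m(m+1)/2+1\le m^2$ members. Let $(\psi_j)$ be a partition of unity subordinate to the refinement, with $\{\psi_j>0\}\subset O_{T_j}$. Let $x^j$ be the point that Lemma 3.3 provides for $T_j$.

By Brouwer's theorem, the map $w\mapsto\big(\psi_j(T(\sum_iw_ix^i))\big)_j$ has a fixed point $w$ in the simplex. Put

$$x^0=\sum_jw_jx^j,\qquad J=\{j\mid w_j>0\},\qquad T=T(x^0),\qquad M=M(T).$$

Then $|J|\le m^2$. For $j\in J$ we have $T\in O_{T_j}$, and so $M/2\le M(T_j)\le2M$. By (9),

$$P(x^0)\subset\bigcup_{j\in J}P(x^j).\tag{11}$$

Replacing $\xi$ by $T^{-1}\xi$ and $y$ by $Ty$, we may assume $T=I$. Each $j\in J$ then has one of the following properties.

A′) For each $y\in U$ there is $\hat y$ with $|y-\hat y|\le M/5$ and $p_{x^j}(\hat y)\le2\sqrt m$.

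B′) $\operatorname{Prob}(\xi\in P(x^j))\le m^{-3}$ for every Gaussian vector $\xi$ with covariance $\succeq(4c_1/M)^2I$.

Put $r=2\sqrt{\log 2m}$ in the general case and $r=1$ in the symmetric case. We shall prove that $M<80c_1mr$. Suppose the contrary. We construct a point that violates (11).

*Step 2. A point suited to A′).* Let $u^i\in P(x^0)$ and $\mu_i$ be as in (F4). Choose $y^*\in U$ with $|y^*|=M$, and put $s_i=\langle u^i,y^*\rangle^+$. By (6), after changing the sign of $y^*$ if necessary,

$$\nu:=\Big(\sum_i\mu_is_i^2\Big)^{1/2}\ge\frac M{\sqrt{2m}} .$$

The point $\eta=\sum\mu_is_iu^i\big/\sum\mu_is_i$ belongs to $P(x^0)$. If $|\hat y-y^*|\le M/5$, then (6) and the Cauchy–Schwarz inequality give

$$\sum_i\mu_is_i\langle u^i,\hat y\rangle\ge\nu^2-\frac{\nu M}{5\sqrt m}\ge\frac{\nu M}{2\sqrt m}.$$

Since $\sum\mu_is_i\le\nu$, we obtain

$$\langle\eta,\hat y\rangle\ge\frac M{2\sqrt m}\qquad\text{whenever }|\hat y-y^*|\le M/5.\tag{12}$$

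*Step 3. A random point suited to B′).* There is a Gaussian vector $\zeta$ with covariance $(mr)^{-2}I$ such that, with probability at least $1/2$,

$$\zeta\in2P(x^0)\qquad\text{and}\qquad|\zeta|\le2/\sqrt m .\tag{13}$$

In the symmetric case take $\zeta=G/m$. With probability at least $3/4$ we have $|G|\le2\sqrt m$, and then (13) follows from $B\subset\sqrt m\,P(x^0)$.

In the general case take

$$\zeta=\sum_i\mu_i\Big(1+\frac{\langle u^i,G\rangle}r\Big)u^i=\sum_i\mu_iu^i+\frac G{mr}.$$

All the coefficients in parentheses lie in $[0,2]$, except with probability at most $2m^2e^{-r^2/2}=1/2$. When they do, $\zeta\in2P(x^0)$, because $P(x^0)$ is convex and contains $0$. Moreover, by (6),

$$|\langle\zeta,y\rangle|\le2\sum_i\mu_i|\langle u^i,y\rangle|\le2|y|/\sqrt m\quad\text{for all }y .$$

*Step 4. The contradiction.* Put $\xi=\eta/2+\zeta/20$. On the event (13) we have $\xi\in P(x^0)$.

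Let $j$ satisfy A′), and let $\hat y$ correspond to $y^*$. Then $|\hat y|\le6M/5$. On the event (13), inequality (12) gives

$$\langle\xi,\hat y\rangle\ge\Big(\frac14-\frac3{25}\Big)\frac M{\sqrt m}>\frac M{8\sqrt m}\ge2\sqrt m .$$

Hence $\xi\notin P(x^j)$ on that event.

The covariance of $\xi$ is $(20mr)^{-2}I\succeq(4c_1/M)^2I$. So the probability that $\xi\in P(x^j)$ for some $j$ satisfying B′) is at most $m^2\cdot m^{-3}<1/2$.

With positive probability, therefore, $\xi$ belongs to $P(x^0)$ and to no $P(x^j)$ with $j\in J$. This contradicts (11).

Thus $M<80c_1mr$. Since $P(x^0)\subset B$, we have $p_{x^0}(y)\le|y|\le M$ for $y\in U$. Applying this to $y/p_x(y)\in U$, for $y\neq0$, proves the theorem. ■

*Remark 3.1.* In the symmetric case, Ball's plank theorem [2], used as in Lemma 3.1, and the bound for the vertex index in [10] lead to the order $m^{3/2}$. Lemma 3.2 and the fixed point argument are what reduce this to $m$.

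## 4. Application to a-Minimizers

We first obtain a result that needs no balance condition. Define the *symmetric part* of $F(x)+C$ by

$$S(x)=\{y\mid y\in F(x)+C\ \text{ and }-y\in F(x)+C\}.$$

**Theorem 4.1.** *Let $F:K\rightsquigarrow\mathbb R^m$ be ∗-quasiconvex. There exists $x^0\in K$ such that $S(x)\subset\lambda S(x^0)$ for all $x\in K$, with $\lambda=c\,m\sqrt{\log 2m}$. If $C=\{0\}$ and the values are symmetric, one can take $\lambda=cm$.*

*Proof.* By (1), the set $K_0=\{x\in K\mid0\in F(x)+C\}$ is compact and convex. Outside it, $S(x)$ is empty. The cases $K_0=\emptyset$ and $C'=\{0\}$ are trivial. So we may assume $K=K_0$ and $C'\ne\{0\}$. In particular $\varphi_\xi\le0$ for $\xi\in C'$.

For $n=1,2,\dots$ put

$$P_n(x)=\{\xi\in C'\mid\varphi_\xi(x)\ge-1,\ |\xi|\le n\}.$$

These sets are convex bodies in the span of $C'$, and they contain $0$. They depend continuously on $x$, since their gauges $\max\{-\varphi_\xi(x),|\xi|/n\}$ are positive and jointly continuous for unit vectors $\xi\in C'$. The quasiconvexity of each $\varphi_\xi$ gives (5). If $C=\{0\}$ and the values of $F$ are symmetric, so are the sets $P_n(x)$.

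If $y\in S(x)$, then (1) gives $|\langle\xi,y\rangle|\le1$ on $P_n(x)$. Theorem 3.1, applied in the span of $C'$, therefore yields $x^n\in K$ such that

$$|\langle\xi,y\rangle|\le\lambda\qquad\text{for all }\xi\in P_n(x^n),\ y\in S(K).$$

Let $x^0$ be a cluster point of the sequence $(x^n)$, and let $y\in S(K)$. If $\xi\in C'$ and $\varphi_\xi(x^0)>-1$, then $\xi\in P_n(x^n)$ for infinitely many $n$, so $|\langle\xi,y\rangle|\le\lambda$. By homogeneity, $|\langle\xi,y\rangle|\le-\lambda\varphi_\xi(x^0)$ for all $\xi\in C'$. Now (1) gives $\pm y/\lambda\in F(x^0)+C$. ■

*Proof of Theorem 2.2.* Let $y\in F(x)$. The balance condition gives $-y/\sigma\in F(x)+C$. Also $y/\sigma\in[0,y]\subset F(x)+C$. Thus $F(x)\subset\sigma S(x)$, and (3) follows from Theorem 4.1.

We may assume $\lambda\ge1$. For $\xi\in C'$, inclusion (3) gives $\varphi_\xi(x)\ge\lambda\varphi_\xi(x^0)$. Since $\varphi_\xi\le0$, we also have $\varphi_\xi(x)\ge\lambda\varphi_\xi(x)$. By quasiconvexity,

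$$\varphi_\xi(x)\ge\lambda\max\{\varphi_\xi(x^0),\varphi_\xi(x)\}\ge\lambda\varphi_\xi(x^0+t(x-x^0)).$$

In view of (1), this is (4). ■

The symmetric case can be read as a minimax theorem in which the set of the second player need not be convex.

**Corollary 4.1.** *Let $h:K\times\mathbb R^m\to\mathbb R$ be continuous, quasiconcave in the first variable and a seminorm in the second. Then there exists $x^0\in K$ with $h(x,\xi)\le cm\,h(x^0,\xi)$ for all $x$ and $\xi$. Consequently, for every nonempty set $\Xi\subset\mathbb R^m$,*

$$\inf_{\xi\in\Xi}\max_{x\in K}h(x,\xi)\le cm\,\max_{x\in K}\inf_{\xi\in\Xi}h(x,\xi).$$

*Proof.* Apply Theorem 2.2 with $C=\{0\}$ to the svf whose value at $x$ has support function $h(x,\cdot)$. ■

The order $m$ is optimal here, as Example 2.1 shows with $\Xi=\{e^1,\dots,e^m\}$.

## 5. Application to w-Minimizers

Assume that $\operatorname{int}C\neq\emptyset$. Following [5], we call $\bar x\in K$ a *set $w$-minimizer* if for each $x\in K$ there is $\bar y\in F(\bar x)$ with $F(x)\cap(\bar y-\operatorname{int}C)=\emptyset$. If one point $\bar y$ serves for all $x$, then $(\bar x,\bar y)$ is a *point $w$-minimizer*.

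The two notions differ by an exchange of quantifiers. Theorem 2.2 bounds the cost of this exchange.

**Corollary 5.1.** *Let $F:K\rightsquigarrow\mathbb R^m$ be ∗-quasiconvex and $\sigma$-balanced, and let $\lambda=c\,\sigma m\sqrt{\log 2m}$. For every set $w$-minimizer $\bar x$ there exists $\bar y\in F(\bar x)$ such that*

$$F(K)\cap(\lambda\bar y-\operatorname{int}C)=\emptyset.\tag{14}$$

*In the two cases of Proposition 2.1 one can take $\lambda=m$.*

*Proof.* Let $x^0$ satisfy (3). Since $\bar x$ is a set $w$-minimizer, there is $\bar y\in F(\bar x)$ with $F(x^0)\cap(\bar y-\operatorname{int}C)=\emptyset$. Then $\lambda F(x^0)+C$ does not meet $\lambda\bar y-\operatorname{int}C$. By (3), neither does $F(K)$. ■

*Example 5.1.* No factor below $m$ is possible in (14). Let $C=\mathbb R^m_+$ and let $B_1$ be the unit ball of $\ell_1^m$. On the simplex $K$ of probability vectors $x=(x_0,\dots,x_m)$ define

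$$F(x)=\frac{x_0}mB_1+\prod_{i=1}^m[-x_i,x_i].$$

This svf is $C$-convex with symmetric values, and $F(K)=B_1$.

The point $\bar x=(1,0,\dots,0)$ is a set $w$-minimizer. Indeed, for each $x$ there is $i\ge1$ with $x_0/m+x_i\le1/m$, and $\bar y=-e^i/m$ meets the definition. However, if $0<\lambda<m$, then $\lambda\bar y$ is interior to $F(K)$ for every $\bar y\in F(\bar x)$. Hence (14) fails.

## 6. The Role of Generalized Quasiconvexity

The second class considered in [5] consists of the *$C$-quasiconvex* functions, for which all the sets $\{x\mid y\in F(x)+C\}$ are convex. Theorem 2.2 separates the two classes, since for $C$-quasiconvex functions there may be no finite factor at all.

*Example 6.1.* Let $K=[-1,1]$, $C=\mathbb R^2_+$ and $F(x)=[-x^+,x^+]\times[-x^-,x^-]$. The values are symmetric. The relation $y\in F(x)+C$ means that $x^+\ge-y_1$ and $x^-\ge-y_2$, so $F$ is $C$-quasiconvex. For any $\lambda>0$, inclusion (3) requires $x^0>0$ when $x=1$, and $x^0<0$ when $x=-1$. So it holds for no $x^0$.

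The balance condition cannot be reduced to $0\in F(x)+C$.

*Example 6.2.* Let $K$ be the unit disc in $\mathbb R^2$, let $C=\{0\}$, and let $F(x)$ be the segment $[0,x]$. The functions $\varphi_\xi(x)=\min\{0,\langle\xi,x\rangle\}$ are quasiconvex. But $F(K)$ is the whole disc, which lies in no multiple of a single value.

*Remark 6.1.* For $1$-balanced functions and general cones, our upper bound exceeds the lower bound $m$ by a factor of order $\sqrt{\log 2m}$. This factor enters only in Step 3 of the proof of Theorem 3.1, and we do not know whether it is necessary. The constant $c$ given by the proof is large. We also do not know whether $\lambda=m$ suffices for symmetric values and $C=\{0\}$.
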